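\documentclass[11pt,english]{article}
\usepackage{amsfonts,amssymb,amsmath,babel}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{{\mathcal N}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{The largest recurrent cluster of a pulse-coupled network, and synchronization with interactions of both signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of $m$ non identical pulse-coupled cells. Suppose that every cell acts on every other by at least $1/K$ of the goal level of the latter. Catsigeras proved that such a network synchronizes from every initial state when $m$ exceeds roughly $K^2$. First, we find the exact size of the cluster that is forced for every $m>K$. Write $r=m-K+1$ and $m=qr+s$ with $0\le s<r$. Along every orbit at least $r+\lceil s/(2q-1)\rceil$ cells spike together infinitely often, and no larger number can be guaranteed, even for generic parameters and initial states. Second, we prove that the same law holds asymptotically, away from its jump points, on regular graphs of large degree with nearly optimal spectral gap. Finally, we obtain synchronization without cooperativity. If the interactions are weak, independent and bounded, with positive mean $\Delta$ and arbitrary signs, if the goal level is $\theta$, and if the velocities of the cells have bounded ratio, then with high probability $m\ge(2+\varepsilon)\theta/\Delta$ cells synchronize from every initial state. Here negative pulses cannot push a cell below its reset value. The constant $2$ is optimal.
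\end{abstract}

{\noindent\footnotesize {\em MSC} 2020: Primary: 37N25, 92B20; Secondary: 34D06, 05C82, 92B25}

\section{Introduction}

A pulse-coupled network is a family of dynamical units, or \emph{cells}, that interact only at isolated instants. Each cell has a real variable that grows until it reaches a goal level. The cell then \emph{spikes}: it is reset, and it makes the variables of the other cells jump. The jumps may cause further spikes at the same instant, and all the cells that spike together form a \emph{cluster}. Systems of this kind model pacemaker cells, fireflies and integrate and fire neurons.

Mirollo and Strogatz \cite{MS} proved that identical concave oscillators with equal positive pulses synchronize from almost every initial state, and Bottani \cite{Bot} studied synchronization beyond the concave case. Catsigeras and Guiraud \cite{CG} obtained synchronization from every initial state for large networks of identical leaky neurons with unequal positive pulses. The main theorem of Catsigeras \cite{C13}, revisited in \cite{C14}, allows the cells to be arbitrarily different. If $\theta_j$ is the goal level of the cell $j$, $\Delta_{i,j}>0$ is the action of $i$ on $j$, and the number $m$ of cells satisfies
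\begin{equation}\label{eqOld}
\sqrt m>\max\Big\{\sqrt3,\ 1+\frac{\max_j\theta_j}{\min_{i\ne j}\Delta_{i,j}}\Big\},
\end{equation}
then every orbit is eventually periodic, the whole network spikes together once in each period, and this behaviour is robust. We extend this theorem to networks that are not large, and to networks that are not cooperative.

\subsection{The object and the method}

For a given network we ask for the largest number $L$ such that every orbit has infinitely many clusters of at least $L$ cells. The theorem of \cite{C13} says that $L=m$ under (\ref{eqOld}).

We start from a fact used in \cite{CG,C13,C14}: a cell that stays silent cannot receive a total action as large as its goal level. We read it as an arithmetic restriction. If any $K$ pulses make a cell spike, then the number of spikes in any stretch of consecutive clusters is either at most $K-1$ or at least $m$. We determine how small the terms of such a sequence can be, and we realize the extremal sequences by orbits. For sparse or signed interactions we show that an approximate form of the restriction survives.

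\subsection{The hypotheses}

We treat three classes of networks. The first consists of fully cooperative networks with $m>K$, with arbitrary free dynamics. The second consists of networks with non negative interactions whose matrix is close, in operator norm, to a constant matrix. Their graphs may have bounded degree, and the free dynamics are again arbitrary. In the third class the matrix is also close to a constant one, but its entries may have either sign. In that case we need an upper bound on the entries and a bound on the ratio between the velocities of the cells.

\subsection{The results}

\subsubsection{Results about cooperative networks}

Theorems \ref{thMain} and \ref{thOptimal} show that the size of the cluster that can be guaranteed in the first class is exactly
\begin{equation}\label{eqf}
f(m,K):=r+\Big\lceil\frac{s}{2q-1}\Big\rceil,\qquad r:=m-K+1,\quad m=qr+s,\quad 0\le s<r .
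\end{equation}
For example, let each pulse be one hundredth of the goal level. Condition (\ref{eqOld}) then requires $m>10201$, whereas (\ref{eqf}) gives:
$$
\begin{array}{c|cccccc}
m&101&120&148&149&198&199\\ \hline
f(m,100)&3&23&50&67&99&199
\end{array}
$$
When $K\to\infty$, the ratio $f/m$ becomes a staircase in the variable $c=m/K$, with infinitely many sloping steps and with jumps at $c=2,\frac32,\frac43,\ldots$ The top step $q=1$, that is $m\ge 2K-1$, is complete synchronization. It already contains the theorem of \cite{C13}, but it is the elementary case; our contribution for this class is the exact law on all the other steps. We also prove that, as soon as $m>K$, more than half of all the spikes occur in clusters of at least $r$ cells, and we find the optimal proportion.

In the range $K<m\le 2K-2$, the counting argument of \cite{C14} guarantees only a cluster of two cells. Non synchronizing orbits of small networks appear in \cite[Proposition 4.2]{CG}. For identical cells, the transition to clustered firing is studied in \cite{KGL} in a stochastic model, and O'Keeffe \cite{OK} shows that linear oscillators settle into fixed clusters of equal size. For fixed groups that spike in turn it is immediate that each has at least $r$ cells, so that the largest has at least $r+\lceil s/q\rceil$. The denominator $2q-1$ in (\ref{eqf}) is an effect of heterogeneity: in our extremal orbits some cells spike slightly more often than the rest and pass from one group to the next.

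\subsubsection{Results about sparse and non cooperative networks}

Theorem \ref{thMixing} extends the staircase, with an explicit error, to the other two classes. Theorem \ref{thMixed} deduces robust periodic synchronization from every initial state, which is the full conclusion of \cite{C13}, for networks with interactions of both signs. By Corollary \ref{corRandom} it applies to weak random interactions with positive mean, even if most of them are negative. Theorem \ref{thUniversal} shows that the staircase is asymptotically exact for these networks and for good expanders, away from its jump points.

For comparison, the results of \cite{CG} with inhibition concern identical neurons with strong interactions, and give limit cycles for the stable orbits. Our hypothesis asks that the negative interactions be spread over the network. It does not cover networks in which a fixed positive fraction of the cells is purely antagonist.

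\vspace{.3cm}

Section \ref{secDef} describes the model and Section \ref{secStat} contains the statements. The proofs occupy Sections \ref{secMain} to \ref{secUniv}.

\section{Definitions and assumptions}\label{secDef}

We use the model of \cite{C13}, with the avalanche rule of \cite{C14}. The set of cells is $\N=\{1,\ldots,m\}$, with $m\ge2$.

\begin{definition}\em {\bf (Free dynamics)}

The state $x_j$ of the cell $j$ lies in a compact finite-dimensional manifold $X_j$, possibly with boundary or corners. Between spikes it follows an autonomous differential equation. The cell has a \emph{goal level} $\theta_j>0$ and a \emph{satisfaction variable} $S_j=S_j(x_j)$ such that
$$\frac{dS_j}{dt}=g_j(x_j)\quad\mbox{while }0\le S_j\le\theta_j,$$
where $g_j$ is $C^1$ and strictly positive. There is exactly one state with $S_j=0$, the \emph{reset state}. Initial states satisfy $0\le S_j<\theta_j$. We put
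$$v:=\min_j\min_{X_j}\,g_j/\theta_j>0,$$
and we say that the \emph{velocity ratio} is at most $\gamma$ if $g_j/\theta_j\le\gamma v$ on $X_j$ for all $j$.
\end{definition}

\begin{definition}\em {\bf (Interactions and clusters)}

The \emph{action} of $i$ on $j$ is a real number $\Delta_{i,j}$, with $\Delta_{j,j}=0$. A \emph{spiking instant} is a time $t$ at which the set $A_0:=\{j: S_j(t^-)=\theta_j\}$ is nonempty. The \emph{cluster} at that instant is the union $I$ of the increasing sets
$$A_{k+1}:=A_k\cup\Big\{j:\ S_j(t^-)+\sum_{i\in A_k}\Delta_{i,j}\ge\theta_j\Big\},\qquad k\ge 0.$$
Each cell of $I$ spikes once and goes to its reset state. Each cell $j\notin I$ jumps, by a deterministic rule, to a state with
\begin{equation}\label{eqJump}
S_j(t)=\max\Big\{0,\ S_j(t^-)+\sum_{i\in I}\Delta_{i,j}\Big\}<\theta_j .
\end{equation}
We denote the spiking instants by $t_1<t_2<\cdots$ and their clusters by $I_1,I_2,\ldots$, and we put $t_0=0$.
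\end{definition}

The maximum in (\ref{eqJump}) has no effect if all the actions are non negative. Otherwise it is an assumption of the model: the satisfaction variable cannot fall below its reset value. Lemma \ref{lemBalance} shows that the orbits are defined for all positive times.

\begin{definition}\em {\bf (Runs)}

A \emph{run} is a list $I_{n+1},\ldots,I_{n'}$ of consecutive clusters. Its \emph{duration} is $t_{n'}-t_n$. Its \emph{count vector} is $u=(u_j)$, where $u_j$ is the number of these clusters that contain $j$. Its \emph{number of spikes} is $\sum_ju_j$. The cell $j$ is \emph{silent} in the run if $u_j=0$.
\end{definition}

\begin{definition}\em {\bf (Periodic synchronization, robustness)}

An orbit \emph{eventually periodically synchronizes}, with spiking period $p\ge1$, if for some $n_0$ we have $I_{n_0}=\N$, and $I_{n+p}=I_n$ and $t_{n+p+1}-t_{n+p}=t_{n+1}-t_n$ for all $n\ge n_0$.

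The \emph{parameters} of a network are the numbers $\theta_j,\Delta_{i,j}$ and the functions $g_j$, the latter with the $C^1$ topology. A property is \emph{robust} if it persists under all small changes of the parameters.
\end{definition}

\begin{remark}\label{remPeriodic}\em
After a cluster equal to $\N$, every cell is in its reset state. By determinism, an orbit with two such clusters eventually periodically synchronizes. This observation is from \cite{C13}.
\end{remark}

\section{Mathematical statements}\label{secStat}

\begin{definition}\em {\bf ($K$-cooperative networks)}

Let $K\ge1$ be an integer. The network is \emph{$K$-cooperative} if $K\Delta_{i,j}\ge\theta_j$ for all $i\ne j$. For $m>K$, the integers $r,q,s$ and $f(m,K)$ are those of (\ref{eqf}).
\end{definition}

\begin{theorem}{\bf (The largest recurrent cluster)}\label{thMain}

Let $\N$ be a $K$-cooperative network with $m>K$ cells. Every orbit has the following properties.

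\noindent{\bf (a)} Every run with at least $2K-1$ spikes contains a cluster of at least $f(m,K)$ cells. Such a cluster appears in every time interval $(t,t+2/v]$.

\noindent{\bf (b)} The proportion of the spikes of $I_1,\ldots,I_n$ that belong to clusters of at least $r$ cells has lower limit at least $m/(m+K-1)$ as $n\to\infty$.

\noindent{\bf (c)} If $q=1$, that is if $m\ge2K-1$, then $f(m,K)=m$ and the orbit eventually periodically synchronizes, with $p\le K$.

\noindent{\bf (d)} If $q\ge2$ and $s=0$, then either infinitely many clusters have at least $r+\lceil r/(2q-3)\rceil$ cells, or from some instant on $q$ fixed disjoint clusters of $r$ cells spike in cyclic order.
\end{theorem}

The proof is in Section \ref{secMain}. Under (\ref{eqOld}), the integer $K=1+\lfloor\max\theta_j/\min\Delta_{i,j}\rfloor$ satisfies $m>K^2\ge2K-1$ and the open conditions $K\Delta_{i,j}>\theta_j$. So Part (c) contains both the synchronization and the robustness proved in \cite{C13}.

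\begin{theorem}{\bf (Optimality)}\label{thOptimal}

\noindent{\bf (a)} If $K<m\le2K-2$, there is a $K$-cooperative network of $m$ one-dimensional cells with constant velocities, equal goal levels and equal actions, that has a periodic orbit whose largest cluster has exactly $f(m,K)$ cells.

\noindent{\bf (b)} The same sequence of clusters occurs for a nonempty open set of parameters of $K$-cooperative networks of one-dimensional cells, and a nonempty open set of initial states.

\noindent{\bf (c)} For all $m>K$, the proportion in Theorem \ref{thMain}(b) is attained by some orbit of some $K$-cooperative network.
\end{theorem}

The proof is in Section \ref{secOpt}. We turn to general interactions.

\begin{definition}\em {\bf (The staircase)}

For $c>1$ let
$$F(c):=\frac{q-(q-1)/c}{2q-1},\qquad\mbox{where } q=\Big\lfloor\frac c{c-1}\Big\rfloor .$$
\end{definition}
The function $F$ is left-continuous. It equals $1$ for $c>2$, it is at most $1/2$ for $c\le2$, and its jump points are the values of $c$ for which $c/(c-1)$ is an integer.

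\begin{definition}\em {\bf (Mixing networks)}

For $u\in\mathbb R^m$ put
$$\bar u:=\frac1m\sum_iu_i,\qquad\|u\|^2:=\frac1m\sum_iu_i^2,\qquad(Wu)_j:=\frac1{\theta_j}\sum_i\Delta_{i,j}u_i .$$
Let $c>1$ and $\lambda>0$. The network is \emph{$(c,\lambda)$-mixing} if $\|Wu-c\,\bar u\,\one\|\le\lambda\|u\|$ for all $u$, where $\one=(1,\ldots,1)$.
\end{definition}

\begin{theorem}{\bf (Clusters of mixing networks)}\label{thMixing}

Let $\N$ be $(c,\lambda)$-mixing, and assume one of the following.

\noindent{\bf (a)} All the actions are non negative. In this case put $\delta:=(20\lambda^2/c)^{1/4}$.

\noindent{\bf (b)} The actions have arbitrary signs, $\Delta_{i,j}/\theta_j\le Cc/m$ for all $i,j$ and some $C\ge1$, and the velocity ratio is at most $\gamma$. In this case put $\delta:=((\gamma+C)\lambda^2/c)^{1/3}$.

If $\delta<1$ and $(1-\delta)^2c>1$, then every orbit has infinitely many clusters with at least
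$$(1-\delta)\,F\big((1-\delta)^2c\big)\,m\quad\mbox{cells.}$$
\end{theorem}

\begin{theorem}{\bf (Synchronization with interactions of both signs)}\label{thMixed}

In case (b) of Theorem \ref{thMixing}, assume that
\begin{equation}\label{eqMixed}
\delta<1,\qquad(1-\delta)^2c>2,\qquad\sum_i\Delta_{i,j}>(1+Cc\,\delta)\,\theta_j\quad\forall\,j .
\end{equation}
Then every orbit eventually periodically synchronizes, and this property is robust.
\end{theorem}

\begin{definition}\em {\bf (Random networks)}

A \emph{random network of type $(\theta,\Delta,C)$}, where $\Delta>0$, has $\theta_j=\theta$ and $\Delta_{i,j}=\Delta\,\xi_{i,j}$ for $i\neq j$. The $\xi_{i,j}$ are independent random variables with mean $1$ and $|\xi_{i,j}|\le C$.
\end{definition}
For instance, $\xi_{i,j}$ may equal $-1$ with probability $9/10$ and $19$ with probability $1/10$.

\begin{corollary}{\bf (Large random networks)}\label{corRandom}

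For all $\varepsilon>0$ and $C\ge1$ there is $\eta>0$ with the following property. Consider a random network of type $(\theta,\Delta,C)$ and a number $\gamma\ge1$ such that
$$\gamma\,\Delta/\theta\le\eta,\qquad m\ge(2+\varepsilon)\,\theta/\Delta .$$
With probability at least $1-2e^{-m}-me^{-m/(128C^2)}$, the conclusion of Theorem \ref{thMixed} holds simultaneously for all free dynamics with velocity ratio at most $\gamma$.
\end{corollary}

These three results are proved in Section \ref{secMix}.

\begin{theorem}{\bf (The staircase for sparse and random networks)}\label{thUniversal}

Fix $c>1$, $\varepsilon>0$ and $C\geq 1$. Consider either

\noindent{\bf (i)} a $d$-regular simple graph, with $d$ large enough in terms of $c$ and $\varepsilon$, whose adjacency eigenvalues other than the first have modulus at most $2\sqrt d$, with $\Delta_{i,j}=c\,\theta_j/d$ on the edges and $\Delta_{i,j}=0$ elsewhere; or

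\noindent{\bf (ii)} a random network of type $(\theta,c\theta/m,C)$. In this case the assertions below hold with probability tending to $1$ as $m\to\infty$.

\noindent Then:

\noindent{\bf (a)} Every orbit has infinitely many clusters with at least $(F(c)-\varepsilon)m$ cells. This holds for all free dynamics in case (i), and for all those with velocity ratio at most any fixed $\gamma$ in case (ii).

\noindent{\bf (b)} If $c$ is not a jump point of $F$, there are free dynamics, with velocity ratio bounded in terms of $c$ and $\varepsilon$, and an orbit all of whose clusters have at most $(F(c)+\varepsilon)m$ cells.
\end{theorem}

The proof is in Section \ref{secUniv}. By Friedman's theorem \cite{Fr}, a random $d$-regular graph satisfies the eigenvalue condition in (i) with probability tending to $1$ as $m\to\infty$. Since $F\le1/2$ on $(1,2]$, Part (b) shows that $2+\varepsilon$ cannot be replaced by a constant smaller than $2$ in Corollary \ref{corRandom}.

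\section{The proof of the bound for the largest cluster}\label{secMain}

We need three lemmas. The first one holds for actions of any sign.

\begin{lemma}\label{lemBalance}
Every orbit has infinitely many spiking instants, and $t_n\to\infty$. Let $u$ and $T$ be the count vector and the duration of a run.

\noindent{\bf (A)} If $j$ is silent in the run, then $vT+(Wu)_j<1$.

\noindent{\bf (B)} If the velocity ratio is at most $\gamma$, then for every $j$
$$u_j\le1+\gamma vT+\frac1{\theta_j}\sum_i\max\{0,\Delta_{i,j}\}\,u_i .$$
\end{lemma}

\pf In the absence of spikes every cell reaches its goal within time $1/v$, so the sequence $t_n$ is infinite. Among any $m+1$ consecutive spiking instants, some cell $j$ belongs twice to the set $A_0$. Let $t$ be the later of these two instants, and $t'$ the last spike of $j$ before $t$. At most $m-1$ clusters $I_n$ occur in $(t',t)$. Apply to $0$, in order, the corresponding maps $z\mapsto\max\{0,z+\sum_{i\in I_n}\Delta_{i,j}\}$, and call $z$ the result. These maps are non decreasing and $1$-Lipschitz. Comparing with the orbit, we get
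$$z<\theta_j\le z+(t-t')\max g_j .$$
Only finitely many values of $z$ are possible, so $t-t'$ is bounded below by a positive constant. Hence $t_n\to\infty$.

During a run in which $j$ is silent, $S_j/\theta_j$ stays in $[0,1)$ and, by (\ref{eqJump}), increases by at least $vT+(Wu)_j$. This gives (A). If $t'<t$ are consecutive spikes of $j$, then the free growth of $S_j$ plus the positive actions sent to $j$ during $(t',t]$ is at least $\theta_j$. Summing over the consecutive pairs of spikes of $j$ in the run gives (B). \epf

\begin{lemma}\label{lemSteps}
Let $0\le a<b$ and $r=b-a$. Let $\Sigma\subset[0,\infty)$ be a locally finite set containing $0$. Assume that no two of its points differ by a number in $(a,b)$, and that consecutive points are at distance at most $r+e$.

\noindent{\bf (A) (Forward step)} Let $x\in\Sigma$, and assume that $\Sigma$ has a point larger than $x+a$. The first such point $y$ and its predecessor $y^-$ satisfy
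$$x+b\le y\le x+b+e,\qquad r\le y-y^-\le r+e .$$

\noindent{\bf (B) (Backward step)} Let $y\in\Sigma$ with $y\ge b$. The first point $x'\in\Sigma$ larger than $y-b$ satisfies
$$y-a\le x'\le y-a+e .$$
Thus one step of each kind, in either order, moves a point to the right by a distance in $[r,r+2e]$.
\end{lemma}

\pf (A) Since $y-x>a$, we have $y-x\ge b$. Also $y^-\le x+a$. So $y-y^-\ge r$ and $y\le x+a+r+e=x+b+e$.

(B) Since $0\le y-x'<b$, we have $y-x'\le a$. The predecessor of $x'$ exists because $0\le y-b$, and it is at most $y-b$. So $x'\le y-b+r+e=y-a+e$. \epf

\begin{lemma}\label{lemWindow}
Let $0\le a<b$ and $r=b-a$, and write $b=qr+s$ with $q$ an integer and $0\le s<r$. Let $\ell_1,\ldots,\ell_N\ge0$ have sum larger than $2a$. If no sum of consecutive terms lies in $(a,b)$, then
$$\max_n\ell_n\ge r+\frac s{2q-1}.$$
For $a>0$ the right-hand side equals $b\,F(b/a)$.
\end{lemma}

\pf Write $\max_n\ell_n=r+e$, and let $\Sigma$ be the set of partial sums, including $0$. Lemma \ref{lemSteps} applies, and the forward step from $0$ shows that $e\ge0$. Suppose that $(2q-1)e<s$.

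Start at $x_0=0$ and alternate forward and backward steps:
$$x_0\mapsto y_0\mapsto x_1\mapsto y_1\mapsto\cdots\mapsto x_{q-1}\mapsto y_{q-1}.$$
The backward steps are allowed because $y_k\ge b$. The forward steps are allowed because, for $k\le q-1$,
$$x_k\le(q-1)(r+2e)\le(q-1)r+s=a,$$
and so $x_k+a\le2a<\max\Sigma$. Now $y_0-y_0^-\in[r,r+e]$ and $y_{k+1}-y_k\in[r,r+2e]$. Adding these relations, we obtain
$$a<qr\le y_{q-1}-y_0^-\le qr+(2q-1)e<qr+s=b .$$
So two points of $\Sigma$ differ by a number in $(a,b)$, a contradiction.

Finally, $r+s/(2q-1)=(qb-(q-1)a)/(2q-1)$ and $q=\lfloor b/(b-a)\rfloor$, which gives the last assertion. \epf

\subsection{Proof of Theorem \ref{thMain}}

If a cell $j$ were silent in a run with at least $K$ spikes, we would have $(Wu)_j\ge1$, against Lemma \ref{lemBalance}(A). Therefore:

\medskip
\noindent Property {\bf (P)}: \emph{In a run with at least $K$ spikes no cell is silent. In particular, every run has either at most $K-1$ or at least $m$ spikes.}
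\medskip

\pf {\bf Part a)} Apply Lemma \ref{lemWindow} to the sizes of the clusters of the run, with $a=K-1$ and $b=m$. The sizes are integers, so one of them is at least $f(m,K)$. Since the actions are non negative, each cell spikes in every interval $(t,t+1/v]$. Hence $(t,t+2/v]$ contains at least $2m>2K-1$ spikes. \epf

\pf {\bf Part b)} If $K=1$, every cluster has $m=r$ cells. Let $K\ge2$. Number the spikes $1,2,3,\ldots$, cluster after cluster. Call a cluster, and each of its spikes, \emph{small} if the cluster has at most $r-1$ cells.

Take a run, possibly empty, with at most $K-1$ spikes, and adjoin an adjacent small cluster. The new run has at most $m-1$ spikes, hence at most $K-1$ by (P). Now let $x<y\le x+m$ be small spikes. The clusters strictly between those of $x$ and $y$ hold at most $m-1$ spikes, hence at most $K-1$. Adjoining the clusters of $x$ and $y$, one at a time, we find that $y-x\le K-2$. Thus no two small spikes differ by a number in $[K-1,m]$.

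We finish with a pairing argument of the kind used for Motzkin's problem on missing differences \cite{CaGo}. If $x$ is small, the block of $m+K-1$ consecutive integers starting at $x$ contains at most $K-1$ small spikes. Indeed, there are none in $[x+K-1,x+m-1]$, and at most one in each pair $\{x+i,x+m+i\}$ with $0\le i\le K-2$. Cover the small spikes by disjoint blocks of this form, each starting at the first small spike not yet covered. Then at most $(K-1)\lceil N/(m+K-1)\rceil$ of the first $N$ spikes are small. \epf

\pf {\bf Part c)} We have $q=1$ if and only if $m<2r$, that is, $m\ge2K-1$. Then $f(m,K)=r+s=m$, and the orbit synchronizes by Part (a) and Remark \ref{remPeriodic}. After a cluster equal to $\N$, take the shortest run with at least $K$ spikes. It has at most $K$ clusters. By (P) its last cluster has at least $r\ge K$ cells, and by (P) again that cluster is $\N$. So $p\le K$. \epf

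\pf {\bf Part d)} Here $a=K-1=(q-1)r$ and $b=m=qr$. If the first alternative fails, then from some instant on all the clusters have at most $r+e$ cells, where $e=\lceil r/(2q-3)\rceil-1$ satisfies $0\le(2q-3)e<r$. Let $\Sigma$ be the set of partial sums of their sizes.

Let $y^-<y$ be consecutive points of $\Sigma$ with $y\ge b$. Starting at $y$, apply $q-2$ times a backward step followed by a forward step. We reach $y'\in\Sigma$ with
$$(q-2)r+(y-y^-)\le y'-y^-\le(q-1)r+(2q-3)e<b .$$
Thus $y'-y^-\le a$, which gives $y-y^-\le r$. So, after discarding finitely many more clusters, Lemma \ref{lemSteps} applies with $e=0$. For $x\in\Sigma$, the forward step gives $x+b\in\Sigma$, and the backward step from $x+b$ shows that the successor of $x$ is $x+r$.

Hence all the late clusters have exactly $r$ cells. Any $q$ consecutive ones hold $m$ spikes and leave no cell silent, so they form a partition of $\N$. It follows that $I_{n+q}=I_n$. \epf

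\section{The proof of optimality}\label{secOpt}

The extremal orbits superpose two rhythms, of periods $2q$ and $2q-1$. Let $q\ge2$, and split $\N$ into groups $R_0,\ldots,R_{q-1}$ and $Y_0,\ldots,Y_{2q-2}$. The groups $R_k$ are nonempty, while the $Y_k$ may be empty. For $n\in\mathbb Z$, we schedule at time $n$ the spikes of the cells of
\begin{equation}\label{eqSchedule}
G_n:=\begin{cases}Y_{n\bmod(2q-1)}\cup R_{(n/2)\bmod q}&\mbox{if $n$ is even,}\\ Y_{n\bmod(2q-1)}&\mbox{if $n$ is odd.}\end{cases}
\end{equation}
A cell $j$ is scheduled with period $\pi_j=2q$ if it lies in some $R_k$, and with period $\pi_j=2q-1$ otherwise. The $\pi_j-1$ integers strictly between two consecutive spikes of $j$ are distinct modulo $2q-1$, and exactly $q-1$ of them are even. Therefore:

\medskip
\noindent Property {\bf (Q)}: \emph{Strictly between two consecutive spikes of a cell of $R_k$, every other group is scheduled once. Strictly between two consecutive spikes of a cell of $Y_k$, one of the groups $R_l$ is not scheduled, and every remaining group other than $Y_k$ is scheduled once.}

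\subsection{Proof of Theorem \ref{thOptimal}}

In the three parts we start from $\Delta_{i,j}=1$ for $i\ne j$, $\theta_j=\theta:=K-\frac12$, $X_j=[0,K]$ and $S_j(x)=x$. This network and all nearby ones are $K$-cooperative.

\medskip
\pf {\bf Part a)} Since $m\le2K-2$, we have $q\ge2$. Put $r$ cells in each $R_k$, and distribute the other $s$ cells as evenly as possible among the $Y_k$. By (Q), the number $\nu_j$ of pulses scheduled strictly between consecutive spikes of $j$ is constant:
$$\nu_j=m-r=K-1\ \mbox{ if }j\in R_k,\qquad\nu_j=K-1-\#Y_k\ \mbox{ if }j\in Y_k .$$
Give the cell $j$ the constant velocity $v_j:=(\theta-\nu_j)/\pi_j>0$. If $j$ is reset at a scheduled time and receives the scheduled pulses, then $S_j$ is strictly increasing and reaches $\theta$, by free growth, exactly $\pi_j$ units of time later. Hence the schedule defines a periodic orbit, whose clusters are the nonempty sets $G_n$. They have at most $r+\lceil s/(2q-1)\rceil=f(m,K)$ cells, and by Theorem \ref{thMain}(a) this size is attained. \epf

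\pf {\bf Part b)} We modify the velocities so that every pulse received below the goal level contracts the timing errors. This is the stabilizing mechanism known for convex rise functions; see for instance \cite{KT}.

Let $V_j$ be the finite set of the values $S_j(n^-)$ and $S_j(n)$, $n\in\mathbb Z$, along the orbit of Part (a). Choose a smooth $g_j>0$ on $[0,K]$ whose restriction to $V_j$ is strictly increasing, and such that
$$\int_x^y\frac{dS}{g_j(S)}=\frac{y-x}{v_j}\quad\mbox{for consecutive points }x<y\mbox{ of }V_j .$$
This is possible because the values at the endpoints do not constrain the integral. The travel times between points of $V_j$ are unchanged, so the schedule is still an orbit. We call it the reference orbit. Denote its clusters by $I_n^*$ and its spiking instants by $t_n^*$, $n\in\mathbb Z$, with $t_0^*=0$. Put $N:=2q$. Any $N$ consecutive clusters $I_n^*$ cover $\N$.

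\medskip
\noindent{\em Step 1: the next spike of one cell.} Let $j\in I_n^*$, and let $l<n$ be the last index with $j\in I_l^*$. Then $n-N\le l\le n-2$, by (Q). Consider instants $t_k=t_k^*+w_k$ for $n-N\le k<n$, and write $\mbox{osc}\,w:=\max w_k-\min w_k$. Let $T_{n,j}(w)$ be the time at which $j$ reaches its goal if it is reset at $t_l$, receives the pulses of $I_k^*$ at $t_k$ for $l<k<n$, and receives nothing else. This function is smooth when $\mbox{osc}\,w$ is small, it commutes with translations of time, and $T_{n,j}(0)=t_n^*$.

Let $\psi(x):=\int_0^xdS/g_j(S)$. The quantity $t-\psi(S_j(t))$ is constant between pulses. Let $\sigma_k$ be its value just after $t_k$. Then $\sigma_l=t_l$ and $T_{n,j}=\sigma_{n-1}+\psi(\theta)$. If $x$ is the value of $S_j$ just before $t_k$, then $\psi(x)=t_k-\sigma_{k-1}$ and $\sigma_k=t_k-\psi(x+\#I_k^*)$. Differentiating, we get
$$d\sigma_k=(1-h_k)\,dt_k+h_k\,d\sigma_{k-1},\qquad h_k:=\frac{g_j(x)}{g_j(x+\#I_k^*)}.$$
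On the reference orbit $0<h_k<1$, by the choice of $g_j$. Up to periodicity there are finitely many pairs $(n,j)$. So there are $\varepsilon,\beta\in(0,1)$ such that all the $h_k$ are at most $1-\beta$ whenever $\mbox{osc}\,w\le\varepsilon$. On this convex set the gradient of $T_{n,j}$ is a probability vector whose last entry is at least $\beta$. Integrating from $0$ to $w$, we see that $T_{n,j}(w)-t_n^*$ is a convex combination of $w_{n-N},\ldots,w_{n-1}$, with weight at least $\beta$ on $w_{n-1}$.

\medskip
\noindent{\em Step 2: the next cluster.} Take parameters close to the reference ones, and reduce $\varepsilon$ if necessary. Suppose that an orbit has just produced the clusters $I^*_{n-N},\ldots,I^*_{n-1}$, with $\mbox{osc}\,w\le\varepsilon$. Every cell has been reset in this run, so the state at $t_{n-1}$ is close to the reference state at $t_{n-1}^*$.

In the reference orbit, the cells of $I_n^*$ next reach their goals together, and the others stay strictly below their goals even after the pulses of $I_n^*$. So in the perturbed orbit the first cell to reach its goal belongs to $I_n^*$. At that instant the rest of $I_n^*$ is within $1/2$ of the goal, and its pulse makes them spike. No other cell spikes. Thus the next cluster is $I_n^*$, and it occurs at the minimum over $j\in I_n^*$ of the perturbed times $T_{n,j}$.

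Put $\zeta:=\beta^N\varepsilon/(4N)$. The set $\{\mbox{osc}\,w\le\varepsilon\}$ is compact modulo translations. So, in a small neighbourhood of the reference parameters, each $T_{n,j}$ changes by at most $\zeta$ on that set. Hence $w_n:=t_n-t_n^*$ is within $\zeta$ of a convex combination as in Step 1.

\medskip
\noindent{\em Step 3: iteration.} Suppose that $w_{n-N},\ldots,w_{n-1}\in[A,B]$ with $B-A\le\varepsilon/2$. By induction on $i=0,\ldots,N$,
$$A+\beta^i(w_{n-1}-A)-i\zeta\ \le\ w_{n-1+i}\ \le\ B-\beta^i(B-w_{n-1})+i\zeta .$$
Step 2 applies at each stage, because all the values lie in an interval of length $\varepsilon/2+2N\zeta\le\varepsilon$. It follows that $w_n,\ldots,w_{n+N-1}$ lie in an interval of length
$$(1-\beta^N)(B-A)+2N\zeta\le\varepsilon/2 ,$$
so the argument can be repeated forever.

It remains to start the induction. Take parameters close to the reference ones, and a state close to the reference state at time $1/2$. Applying $N$ times the continuity argument of Step 2, the first $N$ clusters are $I_1^*,\ldots,I_N^*$, with $\mbox{osc}\,w\le\varepsilon/2$. So the sequence of clusters is $(I_n^*)_{n\ge1}$. \epf

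\pf {\bf Part c)} Give the cell $1$ velocity $\theta$ and the others velocity $1/(4K)$, and start with all the cells at $0$. The cell $1$ spikes alone at the times $1,\ldots,K-1$, and its spike at time $K$ makes all the cells spike. This repeats periodically. Since $r\ge2$, exactly $m$ of the $m+K-1$ spikes of each period belong to clusters of at least $r$ cells. \epf

\begin{remark}\em
For $m\le K$ no cluster of two cells is forced. In the network above, with all the velocities equal to $(\theta-m+1)/m$, there is an orbit in which the cells spike one at a time, in cyclic order.
\end{remark}

\section{The proofs of the results on mixing networks}\label{secMix}

We use the following form of the expander mixing argument of \cite{AC}. Let the network be $(c,\lambda)$-mixing, let $u\in\mathbb R^m$ and $y\ge0$, and suppose that $c\,\bar u-(Wu)_j\ge y$ for at least $\alpha m$ cells $j$. Summing squares over these cells gives
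\begin{equation}\label{eqMix}
\sqrt\alpha\;y\le\|Wu-c\,\bar u\,\one\|\le\lambda\|u\| .
\end{equation}
We write $\one_Z$ for the indicator vector of a set $Z$ of cells.

\subsection{Proof of Theorem \ref{thMixing}}

Put
$$a:=\frac1{(1-\delta)c},\qquad b:=1-\delta .$$
By hypothesis $0<a<b<1$. We must find arbitrarily late clusters with at least $b\,F(b/a)\,m$ cells.

\medskip
\pf {\bf Case a)} The velocities are arbitrary, so a few cells may produce most of the spikes. We will remove these cells before applying Lemma \ref{lemWindow}. Let $M:=\lceil4/\delta\rceil\le5/\delta$. Call a run \emph{full} if fewer than $\delta m/2$ cells are silent in it.

\medskip
\noindent Assertion {\bf (R)}: \emph{Let $u$ be the count vector of a run that is not full. If $0\le w_j\le\min\{u_j,2M\}$ for all $j$, then $\bar w\le a$.}
\medskip

To prove it, put $x:=c\,\bar w$. We may assume $x>1$. The actions are non negative, so $(Ww)_j\le(Wu)_j<1$ for every silent cell, by Lemma \ref{lemBalance}(A). Also $\|w\|^2\le2M\bar w\le10x^2/(\delta c)$. By (\ref{eqMix}),
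$$\sqrt{\delta/2}\,(x-1)\le\lambda x\sqrt{10/(\delta c)},\qquad\mbox{that is,}\qquad1-\frac1x\le\frac{\lambda\sqrt{20/c}}\delta=\delta .$$
Thus $x\le1/(1-\delta)$, which proves (R).

Every cell spikes infinitely often, by Lemma \ref{lemBalance}. Starting at any given cluster, let $J_1$ be the shortest full run, and let $J_2$ be the shortest full run that starts just after $J_1$. Let $Z_k$ be the set of cells that spike at least $M$ times in $J_k$ before its last cluster. If $J_k$ has one cluster, $Z_k$ is empty. Otherwise, $J_k$ without its last cluster is not full, and (R) with $w=M\one_{Z_k}$ gives $\#Z_k\le m/M$. So $Z:=Z_1\cup Z_2$ has at most $\delta m/2$ cells. Each cell outside $Z$ spikes at most $2M$ times in the run $J$ formed by $J_1$ and $J_2$.

For the clusters $I_n$ of $J$ put $\ell_n:=\#(I_n\setminus Z)/m$, and consider the sum of the $\ell_n$ over a run contained in $J$. If that run is not full, the sum is at most $a$, by (R). If it is full, the sum is at least $1-\delta/2-\delta/2=b$. The sum over $J$ is at least $2b>2a$. By Lemma \ref{lemWindow}, some $\ell_n$ is at least $b\,F(b/a)$. \epf

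\pf {\bf Case b)} Consider a run with count vector $u$ and duration $T$. We claim that $\bar u\notin(a,b)$. If at most $\delta m$ cells are silent, then $\bar u\ge b$. Assume that more than $\delta m$ cells are silent, and put
$$x:=vT+c\,\bar u .$$
It suffices to prove $x\le1/(1-\delta)$, so we may assume $x>1$. Since $\gamma,C\ge1$, Lemma \ref{lemBalance}(B) gives
$$u_j\le1+\gamma vT+Cc\,\bar u\le(\gamma+C)x\qquad\forall\,j .$$
Hence $\|u\|^2\le(\gamma+C)x\,\bar u\le(\gamma+C)x^2/c$. By Lemma \ref{lemBalance}(A), every silent cell satisfies $c\,\bar u-(Wu)_j>x-1$. So (\ref{eqMix}) yields
$$\sqrt\delta\,(x-1)\le\lambda x\sqrt{(\gamma+C)/c}=\delta^{3/2}x .$$
Thus $x\le1/(1-\delta)$, and the claim is proved.

Now apply Lemma \ref{lemWindow} with $\ell_n=\#I_n/m$. Every run with more than $2am$ spikes contains a cluster with at least $b\,F(b/a)\,m$ cells. \epf

\subsection{Proof of Theorem \ref{thMixed}}

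\pf Since $F=1$ on $(2,\infty)$, Theorem \ref{thMixing} gives infinitely many clusters $I$ with at least $(1-\delta)m$ cells. If some cell $j$ were outside such a cluster, then by (\ref{eqMixed})
$$\sum_{i\in I}\Delta_{i,j}\ \ge\ \sum_i\Delta_{i,j}-\delta m\cdot\frac{Cc\,\theta_j}m\ >\ \theta_j .$$
This contradicts (\ref{eqJump}), because $S_j\ge0$. So all these clusters equal $\N$, and Remark \ref{remPeriodic} applies.

After a small change of the parameters, the hypotheses of case (b) hold with the same $c$ and slightly larger $\lambda$, $C$ and $\gamma$. The strict inequalities (\ref{eqMixed}) persist, which proves robustness. \epf

\subsection{Proof of Corollary \ref{corRandom}}

\pf Put $c:=m\Delta/\theta$, so that $\Delta_{i,j}/\theta\le Cc/m$. Let $E$ be the matrix with zero diagonal and entries $E_{j,i}=\xi_{i,j}-1$. These entries are independent, centered and bounded by $2C$. For such a matrix there is an absolute constant $C_0$ such that the operator norm is at most $C_0C\sqrt m$ with probability at least $1-2e^{-m}$ \cite[Theorem 4.4.5]{V}. We have $Wu-c\,\bar u\,\one=(\Delta/\theta)(Eu-u)$. So, with that probability, the network is $(c,\lambda)$-mixing with $\lambda=C_1\sqrt m\,\Delta/\theta$, where $C_1:=C_0C+1$. Then
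\begin{equation}\label{eqDelta}
\delta^3=(\gamma+C)\lambda^2/c\le(1+C)\,C_1^2\,\gamma\,\Delta/\theta .
\end{equation}
Choose $\eta\le1/4$ so small that $\gamma\Delta/\theta\le\eta$ implies $C\delta\le1/4$ and $(1-\delta)^2(2+\varepsilon)>2$. The first two conditions of (\ref{eqMixed}) follow, and $m\ge8$.

By Hoeffding's inequality \cite[Theorem 2.2.6]{V}, for each $j$ the probability that $\sum_{i\ne j}\xi_{i,j}\le3m/4$ is at most
$$\exp\Big(-\frac{2(m/4-1)^2}{4C^2(m-1)}\Big)\le e^{-m/(128C^2)} .$$
Outside these $m$ events, $\sum_i\Delta_{i,j}/\theta>3c/4>1+Cc\,\delta$ for all $j$. This is the last condition of (\ref{eqMixed}). None of the events used depends on the free dynamics. \epf

\section{The proof of the staircase for sparse and random networks}\label{secUniv}

When the actions are unequal, a cell of $Y_k$ receives different totals in different cycles of the schedule (\ref{eqSchedule}). We compensate for this with two-dimensional cells.

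\begin{lemma}\label{lemClock}
Let $q\ge2$ and $0<\eta<1/2$, and let $\N$ be split into groups as in Section \ref{secOpt}. Assume that $\sum_{i\in G}\Delta_{i,j}\ge0$ for every group $G$ and every cell $j$, and that
\begin{equation}\label{eqOutside}
\sum_{i\notin R_k}\Delta_{i,j}\le(1-2\eta)\,\theta_j\qquad\forall\,j,k .
\end{equation}
Then there are free dynamics, with velocity ratio bounded in terms of $q$ and $\eta$, and an orbit whose clusters are the nonempty sets $G_n$ of (\ref{eqSchedule}).
\end{lemma}

\pf Let $\phi_j$ be a smooth function on $[0,\pi_j]$, depending only on $\pi_j$ and $\eta$, with
$$\phi_j'<0,\qquad\phi_j(0)=1,\qquad\phi_j(\pi_j-1)=1-\eta,\qquad\phi_j(\pi_j)=0 .$$
The cell $j$ has states $(\tau,z)\in[0,\pi_j]\times[\eta,1]$, free dynamics $\dot\tau=1$, $\dot z=0$, and
$$S_j(\tau,z):=\theta_j\big(1-z\,\phi_j(\tau)\big).$$
Then $g_j/\theta_j=z\,|\phi_j'(\tau)|$ lies between positive constants that depend only on $q$ and $\eta$. The only reset state is $(0,1)$, and $S_j=\theta_j$ exactly when $\tau=\pi_j$. A jump changes only $z$ whenever this is possible. Otherwise it leads to the state $(\tau',1)$ with the required value of $S_j$.

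Suppose that $j$ is reset at a scheduled time and receives the scheduled actions. These are non negative and arrive at $\tau=1,\ldots,\pi_j-1$. By (Q) and (\ref{eqOutside}), their total is at most $(1-2\eta)\theta_j$. An action $w\theta_j$ lowers $z$ by $w/\phi_j(\tau)\le w/(1-\eta)$. So throughout the cycle
$$z\ge1-\frac{1-2\eta}{1-\eta}>\eta .$$
Hence the jumps never change $\tau$, and $j$ first reaches its goal at its next scheduled time. The schedule is therefore an orbit. \epf

\subsection{Proof of Theorem \ref{thUniversal}}

\pf {\bf Part a)} In case (i) the network is $(c,2c/\sqrt d)$-mixing, so case (a) of Theorem \ref{thMixing} holds with $\delta=(80c/d)^{1/4}$. In case (ii), with probability tending to $1$, case (b) of that theorem holds with $\delta^3\le(1+C)C_1^2\gamma c/m$, by the computation leading to (\ref{eqDelta}). In both cases $\delta\to0$. Since $F$ is left-continuous, $(1-\delta)F((1-\delta)^2c)\to F(c)$. \epf

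\pf {\bf Part b)} There is nothing to prove if $c>2$. Let $c<2$, and put $\rho:=1-1/c$ and $q:=\lfloor1/\rho\rfloor\ge2$. Then
$$F(c)=\rho+\frac{1-q\rho}{2q-1},$$
and $q\rho<1$ because $c$ is not a jump point. Fix $\eta>0$ with $q(\rho+3\eta)<1$ and $5\eta\le\varepsilon$. We will choose disjoint groups $R_0,\ldots,R_{q-1}$ with
\begin{equation}\label{eqSizes}
(\rho+2\eta)m\le\#R_k\le(\rho+4\eta)m ,
\end{equation}
and distribute the other cells as evenly as possible among the $Y_k$. For $m\ge1/\eta$, each $G_n$ then has at most $(F(c)+4\eta)m+1\le(F(c)+\varepsilon)m$ cells. It remains to meet the hypotheses of Lemma \ref{lemClock}.

\medskip
\noindent{\em Case (i).} Assign the cells independently, each one going to any given $R_k$ with probability $\rho+3\eta$. Call $j$ bad if, for some $k$, the number of its neighbours in $R_k$ is outside $[(\rho+2\eta)d,(\rho+4\eta)d]$. By Hoeffding's inequality this event has probability at most $2q\exp(-2\eta^2d)$. It depends only on the assignments of the neighbours of $j$, so it is mutually independent of all but at most $d^2$ of the other such events.

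The Lov\'asz local lemma \cite[Corollary 5.1.2]{AS} says that events of probability at most $p_0$, each mutually independent of all but at most $D$ others, can all be avoided if $\mathrm e\,p_0(D+1)\le1$. So for large $d$ there is an assignment with no bad cell. Counting the pairs formed by a cell of $R_k$ and one of its neighbours gives (\ref{eqSizes}). Moreover,
$$\frac1{\theta_j}\sum_{i\notin R_k}\Delta_{i,j}\le c\,(1-\rho-2\eta)=1-2c\eta\le1-2\eta .$$

\noindent{\em Case (ii).} Choose the groups in advance, with $\#R_k=\lfloor(\rho+3\eta)m\rfloor$. For large $m$, (\ref{eqSizes}) holds and each of the $3q-1$ groups contains at least a fixed positive fraction of the cells. By Hoeffding's inequality and a union bound, with probability tending to $1$,
$$\Big|\sum_{i\in G,\,i\ne j}\xi_{i,j}-\#G\Big|\le m^{2/3}\qquad\mbox{for every group $G$ and every cell $j$.}$$
For large $m$ all these sums are then positive, and
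$$\frac1\theta\sum_{i\notin R_k}\Delta_{i,j}\le c\,(1-\rho-3\eta)+o(1)\le1-2\eta .$$
In both cases Lemma \ref{lemClock} gives the required free dynamics and orbit. \epf

\end{document}
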